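# APPROXIMATION THEOREM FOR SLIDING MODES WITHOUT THE LYUSTERNIK CONDITION: GENERIC CONSTRAINT VALUES AND GEVREY ORDER TWO

Claude

*Autonomous unpublished manuscript*

For systems and equality constraints of Gevrey order 2 in the phase variable, with the system only measurable in time, we prove that, outside a first-category set of right-hand sides, every sliding mode satisfying the constraints is a limit of ordinary trajectories satisfying them exactly. This fails for every order $s>2$ if the constraints may depend on the whole trajectory, and for every $s>4$ with endpoint constraints.

## INTRODUCTION

A sliding mode can be approximated uniformly by ordinary trajectories [3, 4], but the approximation usually violates the equality constraints of the problem. Dmitruk's proof of the maximum principle [1] therefore rests on a special theorem on "confidence" in the equations of the associated problem ([1, Theorem 2]; see also [2]). It says that the equalities can be preserved exactly if the weights of the sliding mode are bounded away from zero and the Lyusternik condition holds.

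The Lyusternik condition cannot simply be dropped. For the system $\dot x=\pm1$, $\dot y=x^2$, a sliding mode joins the origin to itself, and no ordinary trajectory does. In this example, however, the difficulty disappears after a small displacement of the endpoint. This suggests a question. *Write the equality constraints as $K=\kappa$. Is it true that, for generic $\kappa$, all sliding modes deserve confidence, including the degenerate ones? If so, what property of the system is responsible?*

We know of no published answer. Warga [4] and later authors [5, 6] relate the gap between a problem and its extension to the abnormality of an individual trajectory. The accessibility theory of Sussmann, Jurdjevic, and Krener [7, 8] gives generic information, but it works with Lie brackets and assumes analyticity or a rank condition. It does not cover the systems of [1], which are only measurable in time. Nor can we appeal to Sard's theorem. In infinite dimensions it fails even for polynomials [9], and an endpoint map may have no regular values at all [12]. The positive results of Yomdin [10] and of Lerario, Rizzi, and Tiberio [11] require very fast finite-dimensional approximation; in [11] they are applied to piecewise analytic controls.

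The answer turns out to depend on the growth of the derivatives. It is positive if the $l$-th derivatives with respect to the phase variable grow no faster than $L^{l+1}(l!)^2$. No rank condition, condition on the weights, or regularity in time is needed. This class contains the analytic systems, but it also contains functions with compact support, so unique continuation is not available in it.

The exponent 2 is exact for constraints that may depend on the whole trajectory. For endpoint constraints we give a counterexample for each exponent greater than 4. In it, the ordinary reachable set from every initial point has measure zero, while sliding modes fill a body. For endpoint constraints, the exponents in $(2,4]$ remain open.

The argument consists of the following steps:

a) estimates showing that, between trajectories at distance $h$, the constraint map behaves like an analytic function up to order $1/h$ (Lemma 1);

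b) an entropy estimate for the set of sliding modes (Lemma 2);

c) a lemma on near coincidence of values at points of infinite multiplicity (Lemma 4);

d) a theorem of Sard type, in which such points replace the critical points (Theorem 3);

e) a category argument;

f) the counterexamples.

Step c) is the main one. Sorting points by the dimension of the complex fiber is an idea from the classical theory of holomorphic maps, going back to Remmert (see [16]). Setting a covering number against the accuracy of polynomial approximation is Yomdin's idea [10]. The counterexamples use the tree construction of rank-one maps due to Kaufman [13] and Bates [14].

## 1. THE PROBLEM AND THE MAIN RESULTS

Let $T=[t_0,t_1]$. A *field* is a map $v\colon R^n\times T\to R^n$ that is measurable in $t$ and infinitely differentiable in $x$; its derivatives with respect to $x$ are denoted by $D^lv$. We consider the system

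$$\dot x=v(x,t),\quad v\in\mathcal V,\quad x(t_0)\in X_0, \tag{1}$$

$$K(x(\cdot))=\kappa\in R^d. \tag{2}$$

**Assumptions** (of Gevrey order $s$)

A1) $X_0\subset R^n$ is closed and convex. The family of fields $\mathcal V$ is closed under switching: if $v,v'\in\mathcal V$, then $\mathcal V$ contains the field equal to $v$ on a measurable subset of $T$ and to $v'$ on its complement.

A2) For every ball in $R^n$ there is $L$ such that $|D^lv(x,t)|\le L^{l+1}(l!)^s$ on this ball for all $v\in\mathcal V$, $t\in T$, $l\ge0$.

A3) The map $K\colon C(T,R^n)\to R^d$ is infinitely Fréchet differentiable, and on every bounded set $\|D^lK\|\le L^{l+1}(l!)^s$ for some $L$ and all $l$.

The basic example is $v=f(x,w(t),t)$ with measurable $w(t)\in W(t)$, where the sets $W(t)$ are arbitrary, and $K=K(x(t_0),x(t_1))$. Mixed constraints are covered only when they have been resolved by a feedback that leads to fields satisfying A2.

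**Definition 1.** Solutions of (1) on $T$ are called *ordinary* trajectories, and their uniform limits are called *generalized* trajectories. A value $\kappa$ is *exceptional* if some generalized trajectory satisfying (2) is not a uniform limit of ordinary trajectories satisfying (2).

Every sliding mode

$$\dot x=\sum_{k=0}^N\alpha_k(t)f_k(x,t),\quad \alpha_k\ge0,\quad\sum\alpha_k=1,\quad x(t_0)\in X_0, \tag{3}$$

with $f_k\in\mathcal V$ is a generalized trajectory [3, 4]. Let $\mathcal R$ and $\mathcal R_g$ be the sets of values of $K$ on ordinary and on generalized trajectories.

**THEOREM 1.** *Let A1-A3 hold with $s=2$. Then*

*a) the exceptional values form a set of the first category in $R^d$;*

*b) the set $\mathcal R_g\setminus\overline{\operatorname{int}\mathcal R}$ has measure zero.*

**COROLLARY 1.** *Let $X_0$ be closed and convex, and let $f_0,\dots,f_N$ and $K$ satisfy A2, A3 with $s=2$. Then, for all $\kappa$ outside a set of the first category, every solution $(x,\alpha)$ of (2), (3) is a limit of solutions $(x^{(\nu)},\alpha^{(\nu)})$ of (2), (3) in which each $\alpha_k^{(\nu)}$ takes only the values 0 and 1. Here $x^{(\nu)}\to x$ uniformly and $\alpha^{(\nu)}\to\alpha$ $*$-weakly.*

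To see this, add the equations $\dot y_k=\alpha_k$, $y_k(t_0)=0$, and apply Theorem 1 to the family of all switchings between the extended fields.

**COROLLARY 2.** *Let $\kappa$ be nonexceptional, and let $J,\Phi$ be any continuous functionals on $C(T,R^n)$. For all but countably many $c$, the problem $J\to\inf$, $K=\kappa$, $\Phi\le c$ has the same value over ordinary and over generalized trajectories.*

Indeed, the two values satisfy $V_g(c)\le V(c)\le V_g(c')$ for $c'<c$, and $V_g$ is monotone. Taking a maximum, we can include in $\Phi$ all phase constraints and endpoint inequalities.

**THEOREM 2.** *a) Consider the system $\dot x=\pm1$, $x(0)=0$ on $[0,1]$. For every $s>2$ there is a map $K\colon C[0,1]\to R^2$ satisfying A3 such that $\mathcal R$ lies in a countable union of lines and $\mathcal R_g$ contains a square.*

*b) For every $s>4$ there are two fields in $R^6$ satisfying A2 for which the system of all switchings between them has the following properties. From every initial point, the set reached by ordinary trajectories lies in a countable union of hyperplanes. The set of pairs $(x(t_0),x(t_1))$ joined by sliding modes has nonempty interior in $R^{12}$. There are also two fields of class $C^\infty$ in $(x,t)$ with these two properties.*

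In both cases the exceptional values fill an open set, up to countably many hyperplanes, and both assertions of Theorem 1 fail.

## 2. THE SPACE OF SLIDING MODES. TWO ESTIMATES

In Secs. 2-5 we take $s=2$. We also assume that $X_0$ is compact and that all fields vanish for $x$ outside a fixed ball. This restriction is removed in Sec. 5.

Let $\mathcal G$ be the Banach space of time-independent fields that vanish outside this ball and have finite norm

$$|v|_*=\sup_{l,\,x}\frac{|D^lv(x)|}{(2L)^l(l!)^2}.$$

The fields satisfying the bounds in A2 form a convex set $\mathcal C\subset\mathcal G$, which is compact by the Arzelà–Ascoli theorem. Each $v\in\mathcal V$ is a measurable function $T\to\mathcal C$, because evaluations at points generate the Borel structure of $\mathcal C$.

Put $\mathcal B=R^n\times L_1(T,\mathcal G)$, with its natural norm $\|\cdot\|$. For $z=(x_0,v)\in\mathcal B$, let $x_z$ be the solution of $\dot x=v(x,t)$, $x(t_0)=x_0$, and set

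$$F(z)=K(x_z),\qquad \|z\|_w=|x_0|+\max_t\Big|\int_{t_0}^tv(\cdot,\tau)\,d\tau\Big|_*.$$

The word "weak" will refer to the norm $\|\cdot\|_w$. The set $X_0\times L_1(T,\mathcal C)$ is bounded and separable in $\mathcal B$. It is also weakly compact. Indeed, the Arzelà–Ascoli theorem applies to the primitives, and a function whose difference quotients lie in the convex compactum $\mathcal C$ is a primitive of a $\mathcal C$-valued function.

Let $Z$ be the weak closure of $Z_0=X_0\times\mathcal V$ in this set. We recall three standard facts.

*Switching* [3, 4]. Let $z_0,\dots,z_m\in Z_0$, and let $\theta$ run over the standard simplex. Divide $T$ into $\nu$ equal intervals, divide each of them in the proportions $\theta_i$, and use the $i$-th field on the $i$-th part. Take the corresponding convex combination of the initial points. This gives $z^\nu(\theta)\in Z_0$, continuous in $\theta$, with

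$$\max_\theta\Big\|z^\nu(\theta)-\sum\theta_iz_i\Big\|_w\to0. \tag{4}$$

This is clear for step functions, and follows in general from their density in $L_1$. In particular, $Z$ is convex.

*Continuity.* Let $b=(\xi,\beta)\in\mathcal B$. The increment $y=x_{z+\sigma b}-x_z$ satisfies

$$y(t)=\sigma e(t)+\int_{t_0}^t\big[(v+\sigma\beta)(x_z+y,\tau)-(v+\sigma\beta)(x_z,\tau)\big]d\tau, \tag{5}$$

where $e(t)=\xi+\int_{t_0}^t\beta(x_z,\tau)\,d\tau$. For $z,b$ in a bounded set, Gronwall's lemma and integration by parts give

$$\|x_{z+b}-x_z\|_\infty\le C\|e\|_\infty\le C'\|b\|_w. \tag{6}$$

Hence the generalized trajectories are exactly the $x_z$ with $z\in Z$.

*Smoothness.* The functions $\zeta\mapsto F(z+\sum\zeta_ib_i)$ are infinitely differentiable. Their derivatives of each order are bounded when $z,b_i,\zeta$ are bounded. By (6) and the Arzelà–Ascoli theorem, these derivatives depend weakly continuously on $z,b_i$ in bounded sets.

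Now fix an integer $A\ge1$ and introduce the seminorm

$$[b]_z=|\xi|+\max_{0\le l\le A}\max_t\Big|\int_{t_0}^tD^l\beta(x_z(\tau),\tau)\,d\tau\Big|.$$

Clearly

$$[b]_z\le C\|b\|,\qquad [b]_{z'}\le[b]_z+C\|b\|\,\|x_{z'}-x_z\|_\infty. \tag{7}$$

**LEMMA 1.** *Let $\|z\|\le C_0$, $\|b\|\le C_0$, and $[b]_z\le C_0h$, where $0<h\le1$. Then $g(\sigma)=F(z+\sigma b)$ satisfies*

$$|g^{(l)}(0)|\le C^{l+1}\,l!\quad (0\le l\le 1/h), \tag{8}$$

$$|g^{(A+1)}(0)|\le Ch^{(A+1)/2}, \tag{9}$$

*where $C$ does not depend on $z,b,h$.*

**Proof.** Let $k=\lfloor1/h\rfloor$. Replace the integrand in (5) by its Taylor polynomial of degree $k$ in $y$, and allow $y$ and $\sigma$ to be complex, $|\sigma|\le1$. The term of degree $l$ is given by an $l$-linear map of norm at most $\lambda(\tau)C^l\,l!$, where $\lambda=|v|_*+|\beta|_*$.

For $1\le l\le k$ we have $l!\le h^{1-l}$. Therefore, for a small fixed $c$, this polynomial has Lipschitz constant $C\lambda(\tau)$ on the complex ball $|y|\le ch$. Since $\|e\|_\infty\le C_0h$, Gronwall's lemma shows that the solution of the modified equation stays in this ball for $\sigma$ in a fixed disk $|\sigma|\le c'$. It is holomorphic in $\sigma$.

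Substitute this solution into the Taylor polynomial of degree $k$ of $K$ at $x_z$. If $c$ is small enough, the same estimate shows that the result is a holomorphic function bounded by $C$. All discarded terms are $O(\sigma^{k+1})$, so its derivatives at zero up to order $k$ are those of $g$. Cauchy's inequalities give (8).

For (9), let $y_l$ be the Taylor coefficients of $y$ with respect to $\sigma$. We show by induction that

$$\|y_l\|_\infty\le Ch^{l/2},\quad \|\dot y_l\|_1\le Ch^{(l-1)/2},\qquad 1\le l\le A+1. \tag{10}$$

For $l=1$ this follows from (5). For $l\ge2$ we have

$$\dot y_l=Dv(x_z,t)y_l+a_l+a_l',\qquad y_l(t_0)=0.$$

Here $a_l$ is a linear combination of terms $D^iv(x_z,t)[y_{l_1},\dots,y_{l_i}]$ with $i\ge2$ and $l_1+\dots+l_i=l$. Similarly, $a_l'$ is a combination of terms $D^i\beta(x_z,t)[y_{l_1},\dots,y_{l_i}]$ with $1\le i\le A$ and $l_1+\dots+l_i=l-1$.

By the induction hypothesis, $\|a_l\|_1\le Ch^{l/2}$ and $\|a_l'\|_1\le Ch^{(l-1)/2}$. The primitives of $D^i\beta(x_z,t)$ are $O(h)$. Integrating by parts, we find that the primitive of $a'_l$ is $O(h\cdot h^{(l-2)/2})=O(h^{l/2})$. Gronwall's lemma now gives (10), and the chain rule gives (9). Q.E.D.

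To $z=(x_0,v)\in Z$ we assign the following curve in a finite-dimensional space:

$$Y_z(t)=\Big(x_0,\ \int_{t_0}^tD^lv(x_z(\tau),\tau)\,d\tau,\ \ l=0,\dots,A\Big).$$

The trajectory $x_z$ is the sum of its first two entries. Since the $D^lv$ are uniformly Lipschitz in $x$, it follows that

$$[z'-z]_z\le C\|Y_{z'}-Y_z\|_\infty,\qquad z,z'\in Z. \tag{11}$$

**LEMMA 2.** *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. For $z_*\in Z$ and all small $\delta>0$, the set $\{z\in Z:\|z-z_*\|<\varepsilon\}$ splits into at most $e^{\gamma/\delta}$ parts, in each of which $\|Y_z-Y_{z'}\|_\infty\le\delta$.*

**Proof.** Let $\varepsilon<1/2$, and let $y$ be a scalar component of $Y_z-Y_{z_*}$. It has Lipschitz constant $C$, and by (6), $|y(t_0)|+\operatorname{Var}y\le C\varepsilon$. Take a fixed grid $\tau_0,\dots,\tau_N$ on $T$, $N\le C/\delta$, such that any such $y$ changes by at most $\delta$ between neighboring nodes.

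Let $n_0$ be an integer nearest to $y(\tau_0)/\delta$. Put $n_{i+1}=n_i$ if $|y(\tau_{i+1})-n_i\delta|\le\delta$. Otherwise, move $n_i$ by one toward $y(\tau_{i+1})/\delta$. The error $|y(\tau_i)-n_i\delta|$ never exceeds $\delta$. It grows only through the variation of $y$, and each move reduces it by $\delta$. Hence there are at most $\nu=1+C\varepsilon/\delta$ moves.

The number of possible sequences $(n_i)$ is thus at most

$$\frac C\delta\sum_{i\le\nu}\binom Ni2^i\le\frac C\delta\,\varepsilon^{-\nu}(1+2\varepsilon)^N\le\exp\Big(\frac{C\varepsilon\ln(1/\varepsilon)}{\delta}\Big)$$

for small $\delta$. Two functions with the same sequence differ by at most $4\delta$. It remains to do this for each component, rescale $\delta$, and choose $\varepsilon$ small. Q.E.D.

The fact that $\gamma$ is arbitrary is what allows us to include the limiting order $s=2$.

## 3. MULTIPLICITIES

Let $G=(G_1,\dots,G_j)$ be formal power series in $j$ variables. The *multiplicity* of $G$ is the codimension of the ideal generated by the $G_i-G_i(0)$. The multiplicity of a smooth map at a point is that of its Taylor series. We use the following known facts; see [15, Sec. 5] and [16].

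M1) If the multiplicity is at most $k$, it is determined by the Taylor polynomial of degree $k$. The condition that it exceeds $k$ is a system of polynomial equations on the coefficients of this polynomial.

M2) If the multiplicity is finite, the Jacobian of $G$ is not the zero series.

M3) Let $B\subset\mathbb C^j$ be a closed ball. Let $G(p,w)\in\mathbb C^j$ and $u(p,w)\in\mathbb C$ be holomorphic for $p$ near $B$ and $w$ in a domain, with $G\ne0$ for $p\in\partial B$. Then the number of zeros of $G(\cdot,w)$ in $B$, counted with multiplicities, is finite and constant. The product $\Pi(w)$ of the values $u(p,w)$ over these zeros is holomorphic. If $w\in\mathbb C$ and $(G,u)$ has a zero of multiplicity greater than $k$ at $(p_0,0)$, $p_0\in B$, then $\Pi$ vanishes at $0$ to order greater than $k$.

For the last assertion, recall that the local ring of the curve $G=0$ is a free module over the series in $w$. The factor of $\Pi$ coming from the zeros near $p_0$ is the determinant of multiplication by $u$ in this module. Its order is the dimension of the cokernel, which is the multiplicity of $(G,u)$.

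M4) (Bishop's theorem.) A sequence of analytic subsets of an open ball that have pure dimension $M$, contain the center, and have bounded volumes has a subsequence converging on compact subsets to an analytic set of pure dimension $M$.

**LEMMA 3.** *Let $G$ and $u$ be holomorphic near a closed ball $B\subset\mathbb C^j$, with values in $\mathbb C^j$ and $\mathbb C$. Let $|G|\ge\gamma>0$ on $\partial B$ and $|u|\le C_0$ on $B$. If $p_1,\dots,p_q$, $q\ge1$, are the zeros of $G$ in $B$, listed with multiplicities, then*

$$\prod_{i}|u(p)-u(p_i)|\le(2C_0)^q\,|G(p)|/\gamma\qquad\forall p\in B.$$

**Proof.** We may assume that $|G(p)|<\gamma$. By M3, the product of $u(p)-u(p')$ over the solutions $p'\in B$ of $G(p')=y$ is holomorphic in the ball $|y|<\gamma$. It is bounded by $(2C_0)^q$ and vanishes at $y=G(p)$. Apply the Schwarz–Pick lemma on the complex line through $0$ and $G(p)$. Q.E.D.

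Let $E$ be the linear span of $Z-Z$, and let $F^j=(F_1,\dots,F_j)$.

**Definition 2.** For $1\le j\le d$, the set $\Omega_j$ consists of those $z\in Z$ for which there exist $e_1,\dots,e_j\in E$ such that the map $p\mapsto F^j(z+\sum p_le_l)$ has finite multiplicity at $0$. We put $\Omega_0=Z$.

By M1 and the weak continuity of derivatives, each $\Omega_j$ is weakly open in $Z$.

## 4. A THEOREM OF SARD TYPE

**THEOREM 3.** *Under the assumptions of Sec. 2, the compact set $F(Z\setminus\Omega_d)$ has measure zero.*

The proof relies on the following lemma.

**LEMMA 4** (on near coincidence of values). *Let $0\le j<d$ and $z_*\in\Omega_j$. There exist integers $A,M$ and a number $c>0$ with the following property. Suppose that $0<\delta<c$ and that $z_0,\dots,z_M\in Z\setminus\Omega_{j+1}$ satisfy*

$$\|z_i-z_*\|<c,\qquad\|Y_{z_i}-Y_{z_0}\|_\infty\le\delta,\qquad F^j(z_i)=F^j(z_0). \tag{12}$$

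*Then $|F_{j+1}(z_i)-F_{j+1}(z_{i'})|\le e^{-c/\delta}$ for some $i\ne i'$.*

**Proof.** Take $e_1,\dots,e_j$ for $z_*$ as in Definition 2, and let $\mu$ be the corresponding multiplicity ($\mu=1$ if $j=0$). Put

$$A=4\mu,\qquad M=A^j.$$

Suppose that no $c$ has the required property. Then along a sequence $c\to0$ there are $\delta<c$ and $z_i\notin\Omega_{j+1}$ satisfying (12), for which the values $F_{j+1}(z_i)$ are pairwise more than $e^{-c/\delta}$ apart. We omit the index of the sequence. All constants below are independent of it, and all assertions refer to sufficiently small $c$.

*Step 1. Passage to polynomials.* Put $h=\delta/\sqrt c$, so that $h\to0$. Let $b_1,\dots,b_m$, $m=j+M$, be the vectors

$$he_1,\dots,he_j,\quad (z_1-z_0)/\sqrt c,\dots,(z_M-z_0)/\sqrt c.$$

Their norms tend to zero, and $[b_l]_{z_0}\le Ch$ by (7) and (11). For $\zeta\in R^m$, set

$$\varphi(\zeta)=F^{j+1}\Big(z_0+\sum\zeta_lb_l\Big)-F^{j+1}(z_0)=(G(\zeta),u(\zeta))\in R^j\times R.$$

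The point $z_i$ corresponds to a point $\zeta^i$ with $|\zeta^i|\le\sqrt c$, where $\zeta^0=0$. We have

$$G(\zeta^i)=0,\qquad |u(\zeta^i)-u(\zeta^{i'})|>e^{-\sqrt c/h}\quad(i\ne i'). \tag{13}$$

By (6) and (7), the estimate $[b_l]_z\le Ch$ holds at every point $z=z_0+\sum\zeta_lb_l$ with $|\zeta|\le1$. Thus (8) and (9) hold for the derivatives of $\varphi$ in any unit direction at any point of the unit ball.

Let $k=\lfloor1/h\rfloor-1$. Let $\varphi_i=(G_i,u_i)$ be the Taylor polynomial of $\varphi$ of degree $k$ at $\zeta^i$, and let $Q$ be the Taylor polynomial of $G$ of degree $A$ at $0$. By (8), these polynomials are bounded by $C$ on a complex ball $|\zeta|\le r$ of small fixed radius. On its real part, Taylor's formula gives

$$|\varphi_i-\varphi|\le C4^{-k},\qquad|Q-G|\le Ch^{(A+1)/2}. \tag{14}$$

If $j=0$, the condition $z_0\notin\Omega_1$ gives $\varphi_0\equiv0$, and then (14) contradicts (13). From now on, let $j\ge1$.

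A holomorphic function bounded by $C$ on a ball, and by $C\eta$ on its real part, where $\eta\le1$, is bounded by $C\sqrt\eta$ on the concentric ball ten times smaller. This is the two-constants theorem, applied to half-disks in complexified real lines. Hence, after decreasing $r$, we have on the complex ball $|\zeta|\le r$

$$|\varphi_i-\varphi_0|\le C2^{-k},\qquad|G_i-Q|\le Ch^{\mu+1/4}. \tag{15}$$

*Step 2. A lower bound for $Q$.* Write $\zeta=(\zeta',\zeta'')\in\mathbb C^j\times\mathbb C^M$. Since $z_0\to z_*$ and $b_l\to0$, the polynomials $(p,\zeta'')\mapsto Q(p/h,\zeta'')$ converge coefficientwise. Their limit $Q_*(p)$ is the Taylor polynomial of degree $A$ of $F^j(z_*+\sum p_le_l)-F^j(z_*)$. By M1, it has a zero of multiplicity $\mu$ at $0$.

Choose a closed ball $B_*$ about $0$ that contains no other zero of $Q_*$. For $|\zeta''|\le r$, the map $p\mapsto Q(p/h,\zeta'')$ is uniformly bounded away from zero on $\partial B_*$ and has exactly $\mu$ zeros in $B_*$.

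For any $\mu$ vectors $a_l\in\mathbb C^j$ there is a linear form of norm one whose value on each $a_l$ has modulus at least $|a_l|/C$, where $C=C(j,\mu)$. Apply Lemma 3 at $p=h\zeta'$ with such a form, taking for the $a_l$ the differences between $p$ and the zeros. We obtain

$$h^\mu\operatorname{dist}(\zeta,\{Q=0\})^\mu\le C|Q(\zeta)|,\qquad|\zeta|\le r. \tag{16}$$

*Step 3. A common transversal.* The set $S=\{|\zeta|<r:Q(\zeta)=0\}$ contains $0$. It is defined by $j$ equations and has finite fibers over $\zeta''$, so it has pure dimension $M$. Its volume is bounded, since by Bézout's theorem its degree is at most $A^j$. By M4 we may assume that $S$ converges to an analytic set $S_\infty$ of pure dimension $M$.

Choose a $j$-dimensional complex subspace $P\subset\mathbb C^m$ such that $0$ is an isolated point of $P\cap S_\infty$. Choose a closed ball $B\subset P$ about $0$, of radius less than $r/4$, whose boundary misses $S_\infty$. Finally, choose $r'\in(0,r/4)$ such that the closed $2r'$-neighborhood of $\partial B$ misses $S_\infty$. This neighborhood then misses $S$ as well. By (16) and (15),

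$$|Q(p+w)|\ge h^\mu/C,\quad|G_i(p+w)|\ge h^\mu/C\qquad(p\in\partial B,\ |w|\le r'). \tag{17}$$

By Rouché's theorem, all the maps $p\mapsto G_i(p+w)$ have in $B$ the same number $q$ of zeros as $Q$. Since $Q(0)=0$, Bézout's theorem gives

$$1\le q\le A^j=M.$$

*Step 4. Use of infinite multiplicity.* Fix $i$. For complex $|\sigma|\le2$, put

$$\Pi(\sigma)=\prod\big(u_i(p+(1-\sigma)\zeta^i)-u(\zeta^i)\big),$$

where $p\in B$ runs over the $q$ zeros of $G_i(p+(1-\sigma)\zeta^i)$. Since $3|\zeta^i|<r'$, this function is holomorphic and bounded by $C$.

Recall that $z_i\notin\Omega_{j+1}$. Hence, for every linear map $\Lambda\colon R^{j+1}\to R^m$, the map $\varphi(\zeta^i+\Lambda\,\cdot)$ has infinite multiplicity at $0$. By M1, the multiplicity of $\varphi_i(\zeta^i+\Lambda\,\cdot)$ exceeds $k$. This condition is a system of polynomial equations in $\Lambda$, so it also holds for complex $\Lambda$.

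Take $\Lambda(p,\sigma)=p-\sigma\zeta^i$, $p\in P$. By M3, $\Pi$ vanishes at $0$ to order greater than $k$, and the Schwarz lemma gives $|\Pi(1)|\le C2^{-k}$. Consequently there is $p_i\in B$ with

$$G_i(p_i)=0,\qquad|u_i(p_i)-u(\zeta^i)|\le C2^{-k/M}. \tag{18}$$

*Step 5. Counting.* By (15), both $|G_0(p_i)|$ and $|u_0(p_i)-u_i(p_i)|$ are at most $C2^{-k}$. Apply Lemma 3 to $G_0,u_0$ on $B$, using (17). Together with (18), it shows that each of the $M+1$ numbers $u(\zeta^i)$ lies within

$$C\,(2^{-k}h^{-\mu})^{1/M}$$

of the value of $u_0$ at some zero of $G_0$ in $B$. There are at most $M$ such zeros, so two of these numbers correspond to the same zero. Since $kh\to1$ and $c\to0$, this contradicts (13). Q.E.D.

**Proof of Theorem 3.** The set $Z\setminus\Omega_d$ is covered by the sets $\Sigma_j=\Omega_j\setminus\Omega_{j+1}$, $0\le j<d$. It suffices to show that $F^{j+1}(\Sigma_j)$ has measure zero in $R^{j+1}$. This is a Borel set, because $\Sigma_j$ is a countable union of weak compacta.

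For $z_*\in\Sigma_j$, take $A,M,c$ from Lemma 4. Then take $\varepsilon<c$ from Lemma 2 with $\gamma=c/2$. Fix $y\in R^j$ and consider the values of $F_{j+1}$ on the set

$$\{z\in\Sigma_j:\ \|z-z_*\|<\varepsilon,\ F^j(z)=y\}.$$

By Lemma 4, the values coming from one part of the partition in Lemma 2 are covered by $M$ intervals of length $2e^{-c/\delta}$. The total length over all parts is at most $2Me^{-c/(2\delta)}$, which tends to zero with $\delta$.

Since $Z$ is separable in $\mathcal B$, countably many of these balls cover $\Sigma_j$. Thus the section of $F^{j+1}(\Sigma_j)$ over every $y$ has measure zero, and Fubini's theorem applies. Q.E.D.

## 5. PROOF OF THEOREM 1

Call $z\in Z$ *regular* if $F'(z)E=R^d$. This is the form that the Lyusternik condition takes here.

Every $z\in\Omega_d$ is a limit of regular points. Indeed, the vectors $e_l$ of Definition 2 lie in the span of finitely many differences $z_i-z$, $z_i\in Z$. Suppose that there are no regular points near $z$. Then all minors of order $d$ of the Jacobi matrix of $\theta\mapsto F(z+\sum\theta_i(z_i-z))$ vanish for small $\theta\ge0$. Their Taylor series at $0$ are therefore zero, which contradicts M2.

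For a weakly open set $U\subset Z$, put $O_U=\operatorname{int}F(U\cap Z_0)$. We claim that

$$F(U\cap\Omega_d)\subset\overline{O_U}. \tag{19}$$

It suffices to show that $F(z)\in\overline{O_U}$ for regular $z\in U$, which is the usual covering argument (cf. [4]). Choose $z_1,\dots,z_d\in Z$ such that the vectors $F'(z)(z_i-z)$ are independent. By the weak continuity of derivatives, we may replace $z,z_i$ by arbitrarily close points of $Z_0$. The map $\Psi(\theta)=F(z+\sum\theta_i(z_i-z))$ is a diffeomorphism near $0$.

Take a small $\theta^0$ with positive coordinates and a small closed ball about it. By (4), on this ball $\Psi$ is a uniform limit of continuous maps with values in $F(U\cap Z_0)$. Brouwer's theorem gives $\Psi(\theta^0)\in O_U$. Letting $\theta^0\to0$, we obtain (19).

Now let $U$ run over a countable base of the weak topology of $Z$, and put

$$\mathcal N=F(Z\setminus\Omega_d)\cup\bigcup_U\partial O_U.$$

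The first set is closed and has measure zero by Theorem 3. The others are boundaries of open sets. Hence $\mathcal N$ is of the first category.

Let $\kappa\notin\mathcal N$ and $F(z)=\kappa$. Then $z\in\Omega_d$. For every basic $U\ni z$, (19) gives $\kappa\in\overline{O_U}$, and so $\kappa\in O_U$. Thus every weak neighborhood of $z$ contains a point of $Z_0$ at which $F=\kappa$. By (6), $\kappa$ is not exceptional. This proves a). Assertion b) follows from (19) and Theorem 3.

It remains to remove the restriction made in Sec. 2. For a large integer $\rho$, intersect $X_0$ with the ball $|x|\le\rho+1$. Multiply all fields by a compactly supported function of Gevrey order 2 that equals one on this ball. Near any trajectory with $\|x\|_\infty\le\rho$, the new and the original systems have the same ordinary trajectories. Both arguments above need only arbitrarily small neighborhoods $U$. It is therefore enough to take the union, over $\rho$, of the excluded sets. Q.E.D.

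## 6. COUNTEREXAMPLES. PROOF OF THEOREM 2

Divide $[0,1)$ into consecutive intervals $I_j$ of lengths $1/(j(j+1))$, $j\ge1$. Divide $I_j$ into $n_j=16^j$ equal *cells* of length $\tau_j$. In this section, $e_j=(1,0)$ for odd $j$ and $e_j=(0,1)$ for even $j$.

Given $s'>1$, fix a nondecreasing function $\chi$ of Gevrey order $s'$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. We use the elementary estimate

$$\sum_je^{-cn_j}n_j^{al}\le C^{l+1}(l!)^a\qquad(a,c>0,\ \ C=C(a,c)). \tag{20}$$

**Proof of a).** Take $s'=s/2$. On each cell consider the tent function with slopes $\pm1/2$ that vanishes at the ends of the cell. For a word $a\in\{0,1\}^{n_j}$, let $x_a$ be the sum of the tents on the cells of $I_j$ marked by ones. With $\rho_j=(n_j\tau_j^3/48)^{1/2}$ we have

$$\|x_a\|_2\le\rho_j,\qquad\rho_{j+1}\le\rho_j/16,\qquad\rho_j^{-1}\le Cn_j^{s'}.$$

Choose $2^{n_j/8}$ words that differ pairwise in at least $n_j/4$ places. A greedy choice succeeds, since a Hamming ball of radius $n_j/4$ contains at most the fraction $e^{-n_j/8}$ of all words. Distinct chosen words satisfy $\|x_a-x_{a'}\|_2\ge\rho_j/2$. Number them by $N(a)=0,\dots,2^{n_j/8}-1$.

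For a sequence $\mathbf a=(a_1,\dots,a_j)$ of chosen words, let $B_{\mathbf a}\subset L_2$ be the closed ball of radius $\rho_j/5$ about $x_{\mathbf a}=\sum x_{a_i}$. Each ball of level $j+1$ lies within distance $\rho_j/10$ of the center of its predecessor, and balls of the same level are disjoint. Put $m_j=(n_j+n_{j-2}+\cdots)/8$, the sum being over positive indices, and

$$K(x)=\sum_j\ \sum_{\mathbf a=(a_1,\dots,a_j)}N(a_j)\,2^{-m_j}\Big[1-\chi\big(25\|x-x_{\mathbf a}\|_2^2/\rho_j^2\big)\Big]e_j.$$

The bracket vanishes outside $B_{\mathbf a}$ and equals one on its successors. Its $l$-th derivative has norm at most $C^{l+1}(l!)^{s'}\rho_j^{-l}$. For $j\ge3$ its coefficient is at most $2^{-n_{j-2}/8}$. By (20), $K$ has Gevrey order $2s'=s$ on $L_2$, and hence on $C[0,1]$.

A function lying in infinitely many balls has the form $\sum_{j=1}^\infty x_{a_j}$. It satisfies $|\dot x|\le1/2$, so it is a generalized trajectory and not an ordinary one. On such functions $K=\sum N(a_j)2^{-m_j}e_j$, and these sums fill $[0,1]^2$.

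An ordinary trajectory thus lies in only finitely many balls, and for all of them except possibly the last the bracket equals one. Hence at least one coordinate of $K(x)$ is a dyadic rational. Q.E.D.

**Proof of b).** Take $s'=s/4$, and shift the intervals $I_j$ to $[1,2)$. Put

$$H_j=\tau_j,\qquad\theta_j=\tau_jH_j^2/27,$$

so that $\theta_{j+1}\le\theta_j/2$. We need three functions of time.

The function $r(t)$ is even and vanishes unless $1<|t|<2$. On each cell of $I_j$ it is $H_j$ times a rescaled copy of one smooth function, which vanishes near the ends of the cell and equals one on its middle third. The function $\eta(t)$ is smooth, positive on $(0,1)$, zero elsewhere, and has integral one. The function $\omega(t)$ is smooth and nonnegative, equals one on $[-2,2]$, and vanishes outside $[-3,3]$.

For a cell $\Delta$, let $\eta_\Delta$ be the copy of $\eta$ rescaled to the middle third of $\Delta$, again with integral one. Number the cells of all odd intervals consecutively, and give the $i$-th cell the weight $a_\Delta=2^{-i}$. Do the same for the even intervals. Put

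$$P(\xi,y,t)=\sum_j\sum_{\Delta\subset I_j}a_\Delta\,\eta_\Delta(t)\,\chi(\xi/H_j)\,\big[1-\chi(y/\theta_j)\big]\,e_j.$$

On $T=[-5,5]$, consider the system with phase variable $(\xi,y,p,q)\in R\times R\times R^2\times R^2$ and control $w\in\{0,1\}$:

$$\begin{aligned}
\dot\xi&=w\,\dot r(t)+(2w-1)\big(\eta(t)+\eta(|t|-3)\big),\\
\dot y&=\omega(t)\,(\xi-w\,r(t))^2+(2w-1)\,\eta(|t|-4),\\
\dot p&=P(\xi,-y,-t),\qquad\dot q=P(\xi,y,t).
\end{aligned} \tag{21}$$

*Smoothness.* The function $\dot r$ is bounded, $\theta_j^{-1}\le Cn_j^{3s'}$, and $a_\Delta\eta_\Delta\le Ce^{-cn_j}$ on $I_j$. By (20), A2 holds with order $s'+3s'=s$. If we take $H_j=e^{-j^2}$ instead, then all derivatives of $r$ and $P$ on $I_j$ tend uniformly to zero as $j\to\infty$, and both fields are $C^\infty$ in all variables. The rest of the proof applies to either choice.

*Ordinary trajectories.* The function $y$ is nondecreasing on $[-2,2]$. On $(0,1)$ we have $\dot\xi\ne0$ almost everywhere and $\dot y=\xi^2$. Hence $y(1)>y(-1)$, so that $y(1)>0$ or $y(-1)<0$.

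Suppose that $y(1)>0$. Let $I_J$ be the first interval at whose right end $y>\theta_J/3$. For $j>J$ we have $y\ge2\theta_j/3$ on $I_j$, and $q$ does not change there.

For $j<J$ we have $0<y\le\theta_j/3$ on $I_j$, so the bracket in $P$ equals one. On the middle third of a cell, $\xi$ is constant. If $\xi/H_j$ were in $(1/3,2/3)$, then $y$ would increase there by at least $(\tau_j/3)(H_j/3)^2=\theta_j$, which is impossible. Thus each such cell adds to $q$ either $0$ or $a_\Delta e_j$.

Finally, the interval $I_J$ adds a multiple of $e_J$. Therefore one coordinate of $q(5)-q(-5)$ is a dyadic rational.

If $y(-1)<0$, we apply the same argument to $\xi(-t)$, $-y(-t)$, $w(-t)$, which satisfy the first two equations of (21) on $[1,2]$. Then one coordinate of $p(5)-p(-5)$ is a dyadic rational. So, from any initial point, the reachable set lies in countably many hyperplanes.

*Sliding modes.* Let $|\xi(-5)|\le1$ and $|y(-5)|\le1$. Constant weights on $[-5,-4]$ bring $y$ to zero, and constant weights on $[-4,-3]$ then bring $\xi$ to zero. Use equal weights on $(0,1)$, and take $w$ constant on every cell and on every reflected cell. Then $\xi=wr$ on the cells, $\xi=0$ elsewhere on $[-3,3]$, and $y\equiv0$ on $[-3,3]$.

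Each cell adds $w\,a_\Delta e_j$ to $q$, and each reflected cell acts on $p$ in the same way. The increments of $p$ and $q$ are thus arbitrary points of $[0,1]^2$. On $[3,4]$ and $[4,5]$ we steer $\xi$ and $y$ to arbitrary values in $[-1,1]$. The resulting pairs of endpoints fill a set with nonempty interior in $R^{12}$. Q.E.D.

**Remark.** Two questions are not settled here. Theorem 1a concerns category, and we do not assert that the exceptional values have measure zero. Also, for constraints of the form $K(x(t_0),x(t_1))=\kappa$, our results show only that the critical Gevrey order lies between 2 and 4.

## LITERATURE CITED

1. A. V. Dmitruk, "Maximum principle for the general optimal control problem with phase and regular mixed constraints," Comput. Math. Model., **4**, No. 4, 364-377 (1993).
2. A. V. Dmitruk, "Approximation theorem for a nonlinear control system with sliding modes," Proc. Steklov Inst. Math., **256**, 92-104 (2007).
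3. R. V. Gamkrelidze, Principles of Optimal Control Theory, Plenum Press, New York (1978).
4. J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York (1972).
5. M. Palladino and R. B. Vinter, "Minimizers that are not also relaxed minimizers," SIAM J. Control Optim., **52**, No. 4, 2164-2179 (2014).
6. M. Motta, M. Palladino, and F. Rampazzo, "Minimizers that are not impulsive minimizers and higher order abnormality," arXiv:2603.11302 (2026).
7. H. J. Sussmann and V. Jurdjevic, "Controllability of nonlinear systems," J. Diff. Equations, **12**, 95-116 (1972).
8. A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," SIAM J. Control, **12**, 43-52 (1974).
9. I. Kupka, "Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds," Proc. AMS, **16**, 954-957 (1965).
10. Y. Yomdin, "Approximational complexity of functions," in: Geometric Aspects of Functional Analysis, Lecture Notes in Math., Vol. 1317, Springer, Berlin (1988), pp. 21-43.
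11. A. Lerario, L. Rizzi, and D. Tiberio, "Sard properties for polynomial maps in infinite dimension," arXiv:2407.02296 (2024).
12. A. Lerario, L. Rizzi, and D. Tiberio, "A sub-Riemannian endpoint map with no regular values," arXiv:2609.05991 (2026).
13. R. Kaufman, "A singular map of a cube onto a square," J. Diff. Geom., **14**, 593-594 (1979).
14. S. M. Bates, "On smooth rank-1 mappings of Banach spaces onto the plane," J. Diff. Geom., **37**, 729-733 (1993).
15. V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, Singularities of Differentiable Maps, Vol. I, Birkhäuser, Boston (1985).
16. E. M. Chirka, Complex Analytic Sets, Kluwer, Dordrecht (1989).
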